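# The Price of Parallax: How Many Convex Charts Does a Matching Model Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological parallax tests a trained model by asking whether the homology classes of a dataset stay alive when the Rips complex may use only edges that the model accepts. We ask how many convex pieces a model needs in order to pass this test in degree $d$, when edges may bend by an amount comparable to the sampling scale.

A union of $d+2$ half-spaces already has a $d$-dimensional hole. We prove that parallax demands at least $\exp(d^{1/4-o(1)})$ pieces, for every dataset and in every ambient dimension. Conversely, $\exp(d^{2/3+o(1)})$ pieces can suffice. Thus decision trees, nearest-neighbor rules and unions of balls need superpolynomial size for a test that a ReLU network with $2d+2$ neurons can pass.

The lower bound comes from a theorem about arbitrary flag complexes: a $d$-cycle covered by fewer than $\exp(d^{1/4-o(1)})$ cliques, of any sizes, is a boundary.

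## 1 Introduction

Let $X$ be a finite dataset in $V=\mathbb R^n$, and let $K\subset V$ be the set of inputs that a trained model accepts. Smith, Catanzaro, Angeloro, Patel and Bendich [1] compare the two through the *parallax complex*, which keeps a Rips edge only if its ends are joined by a nearly straight path in $K$. Their specification asks that the prominent classes of $X$ never die in this complex. In their cyclo-octane experiment a small network fails, while a model assembled from many local charts passes.

How many charts does it take? Let $N(d)$ be the least number of convex charts with which any model keeps any class of degree $d$ alive, in the sense of Definition 2.2. We prove that there are absolute constants $c,C>0$ with
$$\exp\big(c\,d^{1/4}(\log d)^{-3/4}\big)\;<\;N(d)\;\le\;\exp\big(C\,d^{2/3}\log d\big)\qquad(d\ge2).$$
So the price of parallax is superpolynomial and subexponential. The lower bound is our main contribution. The upper bound iterates a construction of Adiprasito, Avvakumov and Karasev [2], and shows that no exponential lower bound is possible.

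### 1.1 Assumptions and Motivation

**Definition 1.1 (Models and Charts).** As in [1], a *model* is a set $K\subset V$ equal to the closure of its interior, and a *dataset* is a finite subset $X$ of that interior. A *chart* is a convex subset of $K$. An *atlas* is a finite family of charts that covers $X$.

The accepting leaves of a decision tree form an atlas. So do the accepting cells of a nearest-neighbor rule, and the accepted parts of the linear regions of a ReLU network. We assume nothing about the shapes of the charts or their overlaps.

Why should there be a price at all? The topology of a union of closed convex sets is that of their nerve, and $d+2$ sets suffice to enclose a void. But the parallax complex is a flag complex. It fills in every family of mutually visible points, even when the resulting simplex cuts through a void. For example, three closed half-planes can enclose a triangular void, yet the three corners see one another. To pass the test, a model must avoid every such accidental filling of the cycle.

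### 1.2 Outline

Section 2 reduces the question to one about the nerve of the atlas. Section 3 fills cycles of the nerve in a space of probability measures. Section 4 lifts that filling to a complex of cliques. Section 5 states the resulting theorems, Section 6 interprets them, and Section 7 gives examples, including the upper bound. The proofs are in the Supplementary Material.

### 1.3 Related Work

Topological measures of model capacity usually concern the homology of the accepted set itself [3, 4]. In that setting, one class of degree $d$ costs only $d+2$ half-spaces.

A nontrivial $d$-cycle in a flag complex has at least $2^{d+1}$ simplices of dimension $d$; see [5, 6]. This does not bound the number of cliques of unrestricted size needed to cover the cycle. For that number we know of no earlier superlinear lower bound. The complex $I(\Gamma)$ below is a version of the clique graph, whose homotopy type is studied in [7]. The simplest mechanism by which cliques kill cycles is a dominating clique, as in Katz's filling-radius bound [8] and Barmak's star clusters [9].

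The closest quantitative result is the topological Figiel–Lindenstrauss–Milman inequality of Frick, Hosseini et al. [10]. It bounds the $\mathbb Z/2$-index of a complex by a multiple of the product of the logarithms of its numbers of vertices and facets. It yields a superpolynomial lower bound for triangulations of $\mathbb{RP}^d$. Our Filling Lemma is in the same spirit. However, our complexes have no involution and may have exponentially many facets. Moreover, visibility is not transitive, so we cannot afford to lose even a factor of two in scale. Section 4 is what avoids that loss.

Several ideas are borrowed. The Online Lemma adapts Rubinstein's potential for prophet inequalities [11]. The Splicing Lemma combines multiplicative weights [12] with skeleton-by-skeleton random choices, as in Gromov's random fillings [13]. Sets consisting of one full block and a few points from every other block come from [2].

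## 2 Charts and the Parallax Bi-Complex

Let $d_K$ be the infimal length of a path in $K$ between two points. For an edge $xy$, put $\rho_V=|x-y|/2$ and $\rho_K=d_K(x,y)/2$.

**Definition 2.1 (Parallax Complex [1]).** $P_{\alpha,\varepsilon}$ is the flag complex on $X$ whose edges satisfy $\rho_K\le\alpha$ and $\rho_K\le\rho_V+\varepsilon$.

We impose the conditions edge by edge, as the algorithms in [1] do. The complex $P_{\lambda,\lambda}$ is the Rips complex of $(X,d_K)$ at radius $\lambda$. The complexes $P_{\alpha,0}$ form the *inflexible path*, whose edges are segments in $K$.

**Definition 2.2 (Robust Class).** For $\lambda>0$, a class in $H_d(P_{\lambda,\lambda})$ is *robust* if its image in $H_d(P_{\infty,4\lambda})$ is nonzero. Let $N(d)$ be the least size of an atlas, over all $n$, $X$, $K$ and $\lambda$, for which there is a robust class of degree $d$ with coefficients in $\mathbb Z/2$.

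Our vanishing results hold with any coefficients. A tolerance of order $\lambda$ is natural, since the interleaving in [1] shifts $\varepsilon$ by $2\kappa$ when the data move by $\kappa$. It is also needed to exclude coarse data. A thin neighborhood of the edges of the $(d+1)$-dimensional cross-polytope, with the vertices as data, keeps a $d$-class alive up to $\varepsilon=\lambda/2$.

**Lemma 2.3 (Chart Lemma).** *If there is an atlas of $N$ charts of diameter at most $2a\le\infty$, then $P_{\lambda,\lambda}$ is contained in a union of $N$ simplices of $P_{a+2\lambda,\,4\lambda}$.*

**Definition 2.4 (Intersection Complex).** For a finite simplicial complex $\Gamma$, let $I(\Gamma)$ be the flag complex whose vertices are the nonempty faces of $\Gamma$, two faces being adjacent when they intersect. It contains the barycentric subdivision $\operatorname{sd}\Gamma$.

**Lemma 2.5 (Nerve Lemma).** *Let $U$ be a union of $N$ simplices in a finite flag complex $\Delta$, and let $\Gamma$ be their nerve. If $H_d(\operatorname{sd}\Gamma)\to H_d(I(\Gamma))$ is zero, then so is $H_d(U)\to H_d(\Delta)$.*

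## 3 Filling

Fix a simplicial complex $\Gamma$ on $[N]=\{1,\dots,N\}$, with $N\ge2$. Let $\Sigma$ be the simplex of probability measures on $[N]$, with the total variation distance. We identify $|\Gamma|$ with the set of measures whose support is a face.

A *word* is a finite sequence of *letters* from $[N]$. A set *covers* a position of a word if it contains the letter in that position. Let $f(R)$ be the least number of positions of the word $R$ left uncovered by a face of $\Gamma$.

**Definition 3.1 (Near-Faces).** Put $\delta=1/400$. For $k\ge2$, let $\Psi(\mu)=\mathbb E f(R)$, where $R$ consists of $k$ independent letters of law $\mu$. Let $W_k=\{\mu\in\Sigma:\Psi(\mu)<\delta k\}$.

The set $W_k$ is open in $\Sigma$ and contains $|\Gamma|$.

**Lemma 3.2 (Filling Lemma).** *If $d>4k(\log N)^2/\delta^2$, then $H_d(|\Gamma|)\to H_d(W_k)$ is zero.*

For $\mu\in W_k$, most of a random sample lies in a face, but that face may depend on the whole sample. We need to build it one letter at a time.

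**Definition 3.3 (Strategy).** A *strategy of depth $\ell$* is a set $\mathcal T$ of words of length at most $\ell$ that contains the empty word, such that the letters of each word of $\mathcal T$ form a face. Its *loss* on $\mu$ is
$$\max_{T\in\mathcal T,\ |T|<\ell}\ \mu\{x:Tx\notin\mathcal T\}.$$

The loss is a convex, $1$-Lipschitz function of $\mu$.

**Lemma 3.4 (Online Lemma).** *If $k=40000\,\ell$, then every $\mu\in W_k$ has a strategy of depth $\ell$ and loss at most $0.05$.*

## 4 Lifting

Throughout this section, $d$ exceeds a large absolute constant and $\log N\le d^{1/4}$. Put
$$b=\big\lceil\sqrt{d\log d}\,\big\rceil,\qquad m=600\,b\lceil\log d\rceil,\qquad r=\lceil(d+2)/b\rceil,\qquad k=80000\,m.$$
All strategies have depth $2m$. Let $Z\subset W_k$ be a compact polyhedron of dimension at most $d+1$.

We will map $Z$ to $I(\Gamma)$, although the strategies only supply faces with about $\sqrt d$ letters. One word of length $m$, which we call a *row*, can follow $b$ of the dimensions of $Z$. So $r$ rows follow all of them. A single face has room for most of one row and a few letters from each of the others, and such faces can be made to intersect.

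**Lemma 4.1 (Sparsity Lemma).** *There is a continuous map $\nu:Z\to\Sigma$ such that each $\nu(z)$ is supported on fewer than $d^3$ letters of $\operatorname{supp}z$ and has a strategy of loss at most $0.07$.*

**Lemma 4.2 (Splicing Lemma).** *There are compact polyhedra $Z_1,\dots,Z_r$ with union $Z$, and for each $z\in Z_j$ a row $R_j(z)\in(\operatorname{supp}z)^m$, with the following properties.*

*(a) For all $z'\in Z_j$ near $z$, the rows $R_j(z')$ and $R_j(z)$ differ in at most $m/5$ positions.*

*(b) Each $z\in Z$ has a strategy $\mathcal T$ such that the following holds whenever $z\in Z_j$, $T\in\mathcal T$ and $|T|\le6b$. At least $4m/5$ positions of $R_j(z)$ carry a letter $x$ with $Tx\in\mathcal T$. Also, some face contains the letters of $T$ and covers at least $4m/5$ positions of $R_j(z)$.*

**Lemma 4.3 (Lifting Lemma).** *There is a continuous map $g:Z\to|I(\Gamma)|$ such that each $g(z)$ is a convex combination of faces contained in $\operatorname{supp}z$.*

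## 5 Vanishing

For $d\ge2$, write $N_0(d)=\exp\big(c\,d^{1/4}(\log d)^{-3/4}\big)$, where $c>0$ is a sufficiently small absolute constant.

**Theorem 5.1 (Clique Cover Theorem).** *Let $U$ be a union of at most $N_0(d)$ simplices in a finite flag complex $\Delta$. Then $H_d(U)\to H_d(\Delta)$ is zero.*

There is no restriction on the dimensions of the simplices or on the size of $\Delta$.

**Theorem 5.2 (Price of Parallax).** *Suppose that $(X,K)$ has an atlas of at most $N_0(d)$ charts, each of diameter at most $2a\le\infty$. Then, for every $\lambda>0$,*
$$H_d(P_{\lambda,\lambda})\longrightarrow H_d(P_{a+2\lambda,\,4\lambda})$$
*is zero. In particular, $N(d)>N_0(d)$. If each simplex of $P_{\lambda,\lambda}$ has all its vertices in one chart, then $H_d(P_{\lambda,\lambda})\to H_d(P_{a,0})$ is already zero.*

The first assertion follows from Theorem 5.1 and Lemma 2.3. For the last, apply Theorem 5.1 to the sets $X\cap C$, where $C$ ranges over the charts. These are simplices of $P_{a,0}$.

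Theorem 5.1 also applies to ordinary persistence. Suppose a finite metric space is a union of at most $N_0(d)$ sets of diameter at most $2a$. Taking their closed $2\lambda$-neighborhoods shows that every degree-$d$ Rips class born by radius $\lambda$ dies by radius $a+2\lambda$.

## 6 Interpretation and Specification

Theorem 5.2 says that some failures of the specification are forced by the architecture. A decision tree, even with oblique splits, needs more than $N_0(d)$ accepting leaves to keep a robust class of degree $d$. The same bound applies to the accepting prototypes of a nearest-neighbor rule and to the number of balls in a union of balls. For a thresholded ReLU network, the data must meet more than $N_0(d)$ linear regions.

The theorem also covers the inflexible path used in the experiments of [1]. Suppose the data lie in a compact set covered by the interiors of at most $N_0(d)$ charts. If $2\lambda$ is below a Lebesgue number of this cover, then every simplex of $P_{\lambda,\lambda}$ lies in a chart. Hence every degree-$d$ class born by scale $\lambda$ dies on the inflexible path, even if it is nonzero in $H_d(K)$.

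## 7 Examples: Cube, Cross-Polytope and Projective Space

Let $n=d+1$, and consider
$$K_\infty=\{x:\|x\|_\infty\ge1-\tfrac1{2n}\},\qquad K_1=\{x:\|x\|_1\ge1-\tfrac1{2n}\}.$$
These models are homeomorphic, and each has one convex void. The first is a decision tree with $2n$ accepting leaves. For large $d$, Theorem 5.2 shows that it has no robust class of degree $d$, whatever the dataset. The second is a network with one hidden layer of $2n$ neurons, since $|t|=\operatorname{ReLU}(t)+\operatorname{ReLU}(-t)$.

**Lemma 7.1 (Network Example).** *For a suitable dataset on the sphere $\|x\|_1=1$, the fundamental class is robust in $K_1$.*

The model $K_1$ is a union of $2^{d+1}$ half-spaces. Data on a projective space allow fewer charts.

**Theorem 7.2 (Subexponential Example).** *Some union of $\exp(O(d^{2/3}\log d))$ convex bodies has a robust class of degree $d$.*

In both examples, the class survives to a distortion $\varepsilon>0$ that stays fixed as $\lambda\to0$. So our bounds on $N(d)$ remain valid if $4\lambda$ is replaced by any larger fixed multiple of $\lambda$.

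## Limitations

We do not determine the exponent of $d$ in $\log N(d)$, and only place it between $1/4$ and $2/3$. The constant $c$ given by the proof is tiny. The result is therefore asymptotic, and says nothing about the degrees $d\le2$ computed in [1]. Lemma 7.1 separates networks from trees for one family of datasets, and does not say that small networks always suffice. Ensembles of trees can have exponentially many cells, so the theorem gives no superpolynomial bound on their size.

## A Supplementary Material: Formal Proofs

We use the following standard facts.

- **Efron–Stein [14].** If a function of $k$ independent variables changes by at most $1$ when one variable changes, then its variance is at most $k/2$.
- **Hoeffding [14].** In $d$ independent trials, the frequency of an event exceeds its probability by more than $t$ with probability at most $e^{-2dt^2}$.
- **Morse theory [15].** A compact regular sublevel set of a Morse function has the homotopy type of a CW complex with one $i$-cell for each of its critical points of index $i$.
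- **Carrier lemma [16].** Two maps from a finite complex to a complex are homotopic if both send each face $F$ into a contractible subcomplex $I_F$, where $I_F$ increases with $F$.

**Proof of Lemma 2.3.** For each chart $C$, let $S_C$ be the set of data points within $d_K$-distance $2\lambda$ of a point of $X\cap C$. A simplex of $P_{\lambda,\lambda}$ has a vertex in some chart $C$, and then lies in $S_C$. Given $x,y\in S_C$, choose corresponding points $x',y'\in X\cap C$. By convexity,
$$d_K(x,y)\le4\lambda+|x'-y'|\le\min\{4\lambda+2a,\ 8\lambda+|x-y|\}.$$
So $S_C$ is a simplex of $P_{a+2\lambda,4\lambda}$. ∎

**Proof of Lemma 2.5.** Let the simplices be $S_1,\dots,S_N$. For each nonempty $F\in\Gamma$, choose a vertex $x_F\in\bigcap_{i\in F}S_i$. If $F$ meets $F'$, then $x_F$ and $x_{F'}$ lie in a common $S_i$. Since $\Delta$ is flag, $F\mapsto x_F$ defines a simplicial map $I(\Gamma)\to\Delta$.

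Cover $\operatorname{sd}\Gamma$ by the subcomplexes $B_i$ spanned by the faces containing $i$. Our map sends $B_i$ into $S_i$. For nonempty $J\subset[N]$, the intersections $\bigcap_{i\in J}B_i$ and $\bigcap_{i\in J}S_i$ are both cones if $J\in\Gamma$, and are both empty otherwise. By Mayer–Vietoris and induction, $H_d(\operatorname{sd}\Gamma)\to H_d(U)$ is an isomorphism. Its composite with $H_d(U)\to H_d(\Delta)$ factors through $H_d(I(\Gamma))$, so is zero. ∎

**Proof of Lemma 3.2.** Let $\mu$ be an interior point of $\Sigma$. Write tangent vectors as $\mu h$, where $\mathbb E_\mu h=0$, and give them the norm of $L^2(\mu)$. We have
$$\Psi(\mu+t\mu h)=\mathbb E\Big[f(R)\prod_{u=1}^k\big(1+th(R_u)\big)\Big].$$
Since $f$ is symmetric in the positions, the Hessian of $\Psi$ is $k(k-1)$ times the symmetric form $(h,h')\mapsto\mathbb E[f(R)h(R_1)h'(R_2)]$.

Let $(h_i)$ be an orthonormal eigenbasis of this form, with eigenvalues $\beta_i$. The random variables $h_i(R_u)h_i(R_v)$, indexed by $i$ and $u<v$, are orthonormal and have mean zero. The inequalities of Bessel and Efron–Stein give
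$$\binom k2\sum_i\beta_i^2\le\operatorname{Var}f\le\frac k2 .$$

The function $E(\mu)=\sum_i\mu_i\log(N\mu_i)$ takes values in $[0,\log N]$, and its Hessian is the identity in our norm. Put $\theta=\delta k/(2\log N)$. The Hessian of $\Psi+\theta E$ has eigenvalues $k(k-1)\beta_i+\theta$. The number of these that are nonpositive is at most
$$\frac{k^2(k-1)^2}{\theta^2}\sum_i\beta_i^2\le\frac{k^3}{\theta^2}=\frac{4k(\log N)^2}{\delta^2}<d.$$

Push $|\Gamma|$ into the interior by $\mu\mapsto(1-t)\mu+t\mu_0$, where $\mu_0$ is uniform and $0\le t\le\delta/8$. The face $\operatorname{supp}\mu$ misses each sampled letter with probability at most $t$, so $\Psi\le\delta k/8$ throughout. Let $Y$ be the final image. On the interior of $\Sigma$, set
$$G=\Psi+\theta E-\eta\sum_i\log\mu_i+\varphi .$$
Choose $\eta>0$ so that the third term is at most $\delta k/16$ on the compact set $Y$. By Sard's theorem, choose a linear function $\varphi$ with $|\varphi|\le\delta k/16$ on $\Sigma$ so that $G$ is Morse.

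The third term is convex, nonnegative, and tends to infinity at the boundary. So $G$ has compact sublevel sets, and all its critical points have index less than $d$. For a regular value $t\in(3\delta k/4,\,7\delta k/8)$,
$$Y\subset\{G\le t\}\subset W_k,\qquad H_d(\{G\le t\})=0.$$
The inclusion $|\Gamma|\to W_k$ therefore factors, up to homotopy, through a space with $H_d=0$. ∎

**Proof of Lemma 3.4.** Put $\gamma=1/100$. Let $f_T(R)$ be the least number of positions of $R$ left uncovered by a face containing the letters of $T$. Set $f_T=\infty$ if there is no such face. For $|T|\le\ell$, let $p(T)=\mathbb E\,e^{-\gamma f_T(R)}$, where $R$ consists of $k-|T|$ independent letters of law $\mu$. Define
$$\mathcal T=\{T:\ |T|\le\ell,\ \ p(T)\ge2^{-|T|}e^{-\gamma\delta k}\}.$$
By Jensen's inequality, $\mathcal T$ contains the empty word. The letters of each $T\in\mathcal T$ form a face, because $p(T)>0$.

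Fix $T\in\mathcal T$ with $|T|<\ell$, and write $p=p(T)$ and $h=k-|T|\ge k/2$. Then
$$-\log p\le\ell+\gamma\delta k=k/20000\le\gamma^2h.$$
For a word $R'$ and any letters $x,y$, we have $f_{Tx}(R')\ge f_T(R')\ge f_T(R'y)-1$. Hence $p(Tx)\le e^\gamma p$ for every $x$.

Now let $R$ have length $h$. An optimal face for $f_T(R)$ covers $h-f_T(R)$ positions. Moving the letter in one of those positions from $R$ to $T$ leaves the same number of positions uncovered by that face. Averaging over all positions gives
$$\mathbb E_{x\sim\mu}\,p(Tx)\ \ge\ \mathbb E\Big[\Big(1-\frac{f_T(R)}h\Big)e^{-\gamma f_T(R)}\Big]\ \ge\ p-\frac{-p\log p}{\gamma h}\ \ge\ (1-\gamma)p .$$
The middle step uses the concavity of $-y\log y$.

Thus $e^\gamma-p(Tx)/p$ is nonnegative and has mean at most $e^\gamma-1+\gamma<0.021$. By Markov's inequality, $\mu\{x:p(Tx)<p/2\}<0.05$. For all other $x$, we have $Tx\in\mathcal T$. ∎

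**Proof of Lemma 4.1.** Triangulate $Z$ linearly, with simplices of diameter at most $0.01$. For each vertex $v$, Lemma 3.4 gives a strategy $\mathcal T_v$ with loss at most $0.05$ on $v$. If $v$ is a vertex of $\tau$, its loss on the barycenter $\hat\tau$ is at most $0.06$.

Let $\nu_\tau$ be the empirical measure of $d$ independent letters of law $\hat\tau$. By Hoeffding's inequality, the probability that some $\mathcal T_v$ with $v\in\tau$ has loss above $0.07$ on $\nu_\tau$ is at most
$$(d+2)(N+1)^{2m}e^{-2d/10^4}.$$
This is less than $1$, because $m\log(N+1)=o(d)$. Fix a successful sample for each $\tau$, and extend $\hat\tau\mapsto\nu_\tau$ linearly over the barycentric subdivision.

If $z$ lies in the open simplex of a chain $\tau_0\subset\dots\subset\tau_t$, then $\nu(z)$ is a mixture of the $\nu_{\tau_i}$. Its support has at most $d(d+2)<d^3$ letters, all in $\bigcup_i\operatorname{supp}\hat\tau_i=\operatorname{supp}z$. For $v\in\tau_0$, convexity shows that $\mathcal T_v$ has loss at most $0.07$ on $\nu(z)$. ∎

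**Proof of Lemma 4.2.** Triangulate $Z$ afresh, so that $\nu$ varies by at most $0.03$ on each simplex. For each vertex $v$, take a strategy for $\nu(v)$ from Lemma 4.1. Delete its words that use letters outside $\operatorname{supp}\nu(v)$, and call the result $\mathcal T_v$. The deletion does not increase the loss on $\nu(v)$. For each simplex $\sigma$, let $\nu_\sigma$ be the value of $\nu$ at one of its vertices. Then $\mathcal T_v$ has loss at most $0.1$ on $\nu_\sigma$ whenever $v\in\sigma$.

*Tests.* Each $T\in\mathcal T_v$ with $|T|\le6b$ defines two *tests at $v$*, which read a word of length at most $m$ from left to right.

- The *static* test accepts a letter $x$ if $Tx\in\mathcal T_v$.
- The *greedy* test keeps a current word $T'$, initially $T$. It accepts $x$ if $T'x\in\mathcal T_v$, and in that case replaces $T'$ by $T'x$.

There are at most $2d^{18b}$ tests at $v$. Since $6b+m<2m$, each of them rejects a fresh letter of law $\nu_\sigma$, for $\sigma\ni v$, with conditional probability at most $0.1$.

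Give a word of length $t$ with $e$ rejected letters the *weight* $2^e(1.1)^{-t}$ for that test. Appending a fresh letter of law $\nu_\sigma$ does not increase the expected weight.

*Lists.* Split $\{0,\dots,d+1\}$ into $r$ intervals $J_1,\dots,J_r$, each of size at most $b$. We choose a list $\omega_\sigma$ of $m$ letters from $\operatorname{supp}\nu_\sigma$ for every simplex $\sigma$, in order of increasing dimension.

Let $\dim\sigma=i\in J_j$ and $i_0=\min J_j$. A *history* of $\sigma$ consists of a vertex $v$, a test at $v$, and sequences
$$v\in\sigma_{i_0}\subset\dots\subset\sigma_i=\sigma,\qquad 0=t_{i_0-1}\le t_{i_0}\le\dots\le t_i\le m,$$
where $\dim\sigma_h=h$ and the $t_h$ are integers. Its word has length $t_i$ and agrees with $\omega_{\sigma_h}$ in the positions $t_{h-1}<u\le t_h$. Let $\Phi(\sigma)$ be the sum, over all histories of $\sigma$, of the weight of the word for the test.

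Draw the letters of $\omega_\sigma$ independently with law $\nu_\sigma$. If $i=i_0$, then $\mathbb E\Phi(\sigma)\le2d^{18b}(d+2)(m+1)$. If $i>i_0$, every history extends a history of a facet of $\sigma$ by fresh letters, with at most $m+1$ choices of $t_i$. In that case
$$\mathbb E\,\Phi(\sigma)\le(m+1)\sum_{\tau\text{ a facet of }\sigma}\Phi(\tau).$$
Choose $\omega_\sigma$ so that $\Phi(\sigma)$ is at most its mean. By induction,
$$\Phi(\sigma)\le2d^{18b}\big((d+2)(m+1)\big)^b\le2d^{20b}\le e^{m/25}.$$
So if a history has $t_i=m$, its test rejects at most $m(\log1.1+0.04)/\log2<m/5$ letters.

*Rows.* Write $z=\sum_iw_i(z)\hat\sigma_i$ in the barycentric subdivision, where the $\sigma_i$ with $w_i(z)>0$ form a chain and $\dim\sigma_i=i$. The $w_i$ are continuous and piecewise linear. The polyhedra
$$Z_j=\Big\{z:\sum_{h\in J_j}w_h(z)\ge1/r\Big\}$$
cover $Z$. For $z\in Z_j$ and $i\in J_j$, put $t_{i_0-1}(z)=0$ and
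$$t_i(z)=\Bigg\lfloor m\,\frac{\sum_{h\in J_j,\,h\le i}w_h(z)}{\sum_{h\in J_j}w_h(z)}\Bigg\rfloor .$$
Let $R_j(z)$ agree with $\omega_{\sigma_i}$ in the positions $t_{i-1}(z)<u\le t_i(z)$. This range is empty if $w_i(z)=0$. All these letters lie in $\operatorname{supp}z$, since $z$ gives positive weight to every vertex of every simplex in its chain.

For $z'\in Z_j$ near $z$, the chain of $z'$ contains that of $z$, and $t_i(z')\in\{t_i(z)-1,\,t_i(z)\}$. So the row can change only in the positions $t_i(z)$. There are at most $b\le m/5$ of these, which proves (a).

For (b), let $v$ be a vertex of the smallest simplex in the chain of $z$, and take $\mathcal T=\mathcal T_v$. Refine the chain to one that starts at $v$ and skips no dimension. This exhibits every $R_j(z)$ as the word of a history, for every test at $v$. The static test gives the first assertion of (b). The final word of the greedy test gives the face in the second. ∎

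**Proof of Lemma 4.3.** By induction on $j$, we construct a finite closed cover $\mathcal A_j$ of $Z_j$ in which no point lies in more than $d+2$ sets. We label each $A\in\mathcal A_j$ with a face $F_A$ so that, for all $z\in A$:

1. $F_A\subset\operatorname{supp}z$;
2. $F_A$ covers at least $3m/5$ positions of $R_j(z)$;
3. $F_A$ meets $F_{A'}$ whenever $z\in A'\in\mathcal A_l$ and $l<j$.

Fix $z\in Z_j$, with its strategy $\mathcal T$ from Lemma 4.2(b). Starting from the empty word, we build a word $T\in\mathcal T$ whose letters meet all the labels in condition 3.

Consider $l<j$ with $z\in Z_l$. At most $d+2$ labels from $\mathcal A_l$ need to be met, and each covers at least $3m/5$ positions of $R_l(z)$. At least $4m/5$ positions of that row carry a letter $x$ with $Tx\in\mathcal T$. So each label covers at least $2m/5$ of those positions. By averaging, one such letter lies in at least $2/5$ of the labels not yet met. Append it to $T$ and repeat. After $s=\lceil3\log d\rceil$ steps all these labels are met, since $(3/5)^s(d+2)<1$.

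Do this for each such $l$. The length of $T$ never exceeds $rs\le6b$, so Lemma 4.2(b) applies at every step. It then gives a face that contains the letters of $T$ and covers at least $4m/5$ positions of $R_j(z)$. Intersect that face with $\operatorname{supp}z$.

The resulting face satisfies conditions 1–3 on a neighborhood of $z$ in $Z_j$. For condition 1, nearby measures have supports containing $\operatorname{supp}z$. For condition 2, use Lemma 4.2(a). For condition 3, the finitely many earlier sets are closed. These neighborhoods cover $Z_j$. The closed barycentric stars of the vertices of a fine triangulation of $Z_j$ refine this cover, and no point lies in more than $d+2$ of them. Take them as $\mathcal A_j$, with inherited labels.

If two of the constructed sets share a point, then their labels intersect. This follows from condition 2 within one level, and from condition 3 across levels. Enlarge all the sets slightly to open subsets of $Z$, keeping disjoint sets disjoint and preserving condition 1. For a subordinate partition of unity $(\phi_A)$, put $g(z)=\sum_A\phi_A(z)[F_A]$, where $[F]$ denotes the vertex $F$ of $I(\Gamma)$. The faces that occur at $z$ intersect pairwise, so $g(z)\in|I(\Gamma)|$. ∎

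**Proof of Theorem 5.1.** Let $\Gamma$ be the nerve of the $N$ simplices. The case $N=1$ is trivial. If $2\le N\le N_0(d)$ and $c$ is small, then $d$ is large and $\log N\le d^{1/4}$, so Section 4 applies. There $k=O(d^{1/2}(\log d)^{3/2})$, and hence $4k(\log N)^2/\delta^2=O(c^2d)$. For small $c$ this is less than $d$.

Let $y$ be a simplicial $d$-cycle of $\Gamma$. By Lemma 3.2, it bounds a singular chain in the open set $W_k$. Subdivide $\Sigma$ so finely that the closed simplices contained in $W_k$ cover this chain. Let $Z$ be the $(d+1)$-skeleton of the subcomplex they form. Then $Z$ contains the $d$-skeleton of $\Gamma$, and $y$ bounds in $Z$. So $g_*[y]=0$ for the map $g$ of Lemma 4.3.

For a nonempty face $F\in\Gamma$, let $I_F\subset I(\Gamma)$ be spanned by the nonempty subsets of $F$. It is a cone with apex $[F]$. On the $d$-skeleton of $\Gamma$, both $g$ and the inclusion $|\Gamma|=|\operatorname{sd}\Gamma|\to|I(\Gamma)|$ send each face $F$ into $I_F$. By the carrier lemma they are homotopic there, so $y$ bounds in $I(\Gamma)$. Lemma 2.5 completes the proof. ∎

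Both examples use the transverse-disk estimate of [1, Section 7]. A path from $x$ to $y$ must cross their perpendicular bisector. So every edge of $P_{\infty,\varepsilon}$ satisfies
$$\operatorname{dist}\Big(\frac{x+y}2,\,K\Big)^2\le\rho_K^2-\rho_V^2\le2\varepsilon\rho_V+\varepsilon^2.\tag{A.1}$$

**Proof of Lemma 7.1.** Label each point $x$ with $\|x\|_1=1$ by $\operatorname{sign}(x_i)e_i$, where $|x_i|\ge1/n$ is a largest coordinate. If $x$ and $y$ have opposite labels, then $\|(x+y)/2\|_1\le1-1/n$. Their midpoint is then at distance at least $1/(2n^{3/2})$ from $K_1$. By (A.1), there is an $\varepsilon>0$ for which no such pair is an edge of $P_{\infty,\varepsilon}$. For every dataset on this sphere, the labels therefore define a simplicial map from $P_{\infty,\varepsilon}$ to the boundary of the cross-polytope.

Let $\lambda\le\varepsilon/4$. Take $X$ to be the vertex set of a subdivision of that boundary with edges of length at most $2\lambda$. The subdivision lies in $P_{\lambda,0}$. On it, the labeling sends each vertex to a vertex of the smallest face containing it, so has degree one. Hence the fundamental class is nonzero in $P_{\infty,\varepsilon}$. ∎

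**Proof of Theorem 7.2.** Let $Q=\{x\in\mathbb R^{d+1}:\|x\|_\infty=1\}$ and $h=\lceil(d+1)^{1/3}\rceil$. Split the coordinates into at most $h$ blocks, and split each block into at most $h$ sub-blocks of size at most $h$.

*The cover.* A *record* chooses one block, one sub-block in every block, and one coordinate in every sub-block. This *marks* at most $3h^2$ coordinates: those of the chosen block, those of the chosen sub-blocks, and the chosen coordinates. The record also assigns to each marked coordinate one of the eight closed intervals of length $1/4$ that tile $[-1,1]$.

The *cell* of a record consists of the points $x\in Q$ such that:

- the chosen block attains $\|x\|_\infty$;
- each chosen sub-block attains the maximum of $|x(i)|$ over its block;
- each chosen coordinate attains that maximum over its sub-block;
- each marked coordinate lies in its interval.

The cells are closed, cover $Q$, and are permuted by negation. There are $\exp(O(h^2\log h))$ of them. Write $x\approx y$ if $x$ and $y$ share a cell.

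We claim that there is no chain $x_0\approx x_1\approx x_2\approx x_3=-x_0$. Given three records for such a chain, let $B$ be the block chosen by the first, $B'$ the sub-block of $B$ chosen by the second, and $i$ the coordinate of $B'$ chosen by the third. The maximum of $|x_1|$ is $1$ on $B$, hence also on $B'$. So the maximum of $|x_2|$ on $B'$ is at least $3/4$, which gives $|x_2(i)|\ge3/4$. All three records mark $i$, so $x_0(i)$ and $x_3(i)$ are within $1/2$ of $x_2(i)$. They have the same nonzero sign, a contradiction.

The relation $\approx$ is closed in $Q\times Q$. By compactness, the claim persists for a small open neighborhood $\sim$ of it. We take $\sim$ to be symmetric and invariant under negating both points.

*The model.* For $x\in Q$, put $\bar x=x/|x|$ and $\iota(x)=\bar x^{\otimes4}$. This embeds $Q/\pm\cong\mathbb{RP}^d$ in a Euclidean space. Let $M$ be the union of the convex hulls of the images of the cells.

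For fixed $x,y$, the quartic form
$$(|z|^2-\langle z,\bar x\rangle^2)(|z|^2-\langle z,\bar y\rangle^2)$$
is a linear function of $z^{\otimes4}$. On $\iota(Q)$ it is nonnegative and vanishes only at $\iota(x)$ and $\iota(y)$. So if the midpoint of $\iota(x)$ and $\iota(y)$ lies in the hull of the image of a cell, that image contains both points. In that case $x\approx y$ or $x\approx-y$.

The pairs satisfying neither $x\sim y$ nor $x\sim-y$ form a compact set, so their midpoints stay a positive distance from $M$. Let $K$ be the closed $\eta$-neighborhood of $M$, a union of one convex body for each nonempty cell. By (A.1), we can choose $\eta,\varepsilon>0$ so that, for every dataset in $\iota(Q)$, each edge of $P_{\infty,\varepsilon}$ satisfies $x\sim y$ or $x\sim-y$.

*The class.* Choose a lift in $Q$ of each data point. Give an edge the value $w=0$ if its lifts satisfy $x\sim y$, and $w=1$ if they satisfy $x\sim-y$. The claim for $\sim$ shows that these cases are exclusive, and that $w$ sums to zero modulo $2$ around every triangle. Thus $w$ is a cocycle on $P_{\infty,\varepsilon}$.

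Let $\lambda\le\min\{\eta,\varepsilon/4\}$, and let $X$ be the vertex set of a sufficiently fine triangulation of $\iota(Q)$. This triangulation lies in $P_{\lambda,0}$, and on it $w$ represents the double cover $Q\to\mathbb{RP}^d$. So $w^d$ is nonzero on its fundamental class. That class is therefore nonzero in $P_{\infty,\varepsilon}$, and hence robust. ∎
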